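# Which Graph Worlds Can Be Bridged: A Dichotomy for Siamese Approximation of Gromov-Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural approximations of the Gromov-Wasserstein (GW) distance, such as NeuralGW, encode two graphs separately and predict their distance from the two codes. The hope is that one model serves graphs of every size. We determine exactly when this is possible, for all subgraph-closed classes with strongly sublinear separators and with no bound on the degrees. There are only two cases. In the first, every fixed accuracy is reached with a constant number of bits per graph, computed from $O(\log n)$ queries, and a head fitted on graphs of bounded size is accurate at all sizes. In the second, for every $\gamma>0$, some fixed accuracy requires $n^{1-\gamma}$ bits, whatever the encoder and head are. One family of subgraphs, called bouquets, decides which case holds. In particular, a minor-closed class admits models of fixed size if and only if it omits a graph of treedepth at most three. Thus outerplanar graphs admit them and series-parallel graphs do not. The same dichotomy holds for graph edit distance.

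## 1 Introduction

Molecules, road maps and many other relational data are sparse graphs, and tasks such as retrieval and clustering need the distances between many pairs of them. The Gromov-Wasserstein (GW) distance (Mémoli, 2011) suits this purpose because it requires neither a common vertex set nor equal sizes. It is NP-hard to compute, even on unions of paths (Breitung et al., 2026).

A popular response is to encode each input once and compare only the codes. For the Wasserstein distance this was done by Courty et al. (2017), and Chen & Wang (2023) proved that the size of the model need not depend on the number of points. NeuralGW (Anonymous) carries the idea over to GW. It embeds each graph, computes several maximum mean discrepancies (MMDs), and passes them to a multilayer perceptron. Its experiments give good accuracy on molecules, but mixed results for transfer to larger graphs and other domains. They cannot tell whether a failure comes from that particular network or from separate encoding itself.

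Existing theory covers little of this question. For bounded-degree graphs with small separators, the theorem of Newman & Sohler (2013) gives constant-size summaries for edit distance. For unbounded degrees, polylogarithmic isomorphism testers are known for forests (Kusumoto & Yoshida, 2014) and outerplanar graphs (Babu et al., 2016). A polynomial-time additive approximation of edit distance is known for forests (Rautenbach & Werner, 2024). These results give neither constant-size codes for graphs with high-degree vertices nor a boundary between possible and impossible domains.

Our contributions are as follows.

- We prove a dichotomy between constant and nearly linear code length, with an explicit obstruction (Theorem 1).
- On the positive side, we construct an encoder that makes $O(\log n)$ queries, and we prove that heads transfer from small graphs to all graphs (Corollary 1).
- On the negative side, we show that fixed-size models fail even on average over independent pairs (Theorem 2).
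- We classify all minor-closed classes (Corollary 2) and derive a lower bound for NeuralGW that holds for encoders of any width and depth (Corollary 3).

Section 2 fixes notation, Section 3 states the main results, Section 4 discusses related work, and Section 5 treats concrete domains. The longer proofs are in the appendices.

## 2 Preliminary Knowledge

### 2.1 Gromov-Wasserstein Distance

Let $G$ and $H$ be simple graphs with $n\le m$ vertices and adjacency matrices $A$ and $B$. As in NeuralGW, the adjacency matrices are the costs:
$$\mathrm{GW}^2(G,H)=\min_\pi\sum_{i,j,k,l}(A_{ik}-B_{jl})^2\pi_{ij}\pi_{kl},$$
where $\pi$ couples the uniform measures. For sparse graphs this is $O(1/n)$, so the meaningful target is
$$D(G,H)=\tfrac n2\,\mathrm{GW}^2(G,H).$$
Write $e(G)$ for the number of edges and put $\lambda=n/m$. Expanding the square gives
$$nD=e(G)+\lambda^2e(H)-2\,\mathrm{ov}(G,H),\qquad \mathrm{ov}(G,H)=\max_P\tfrac12\sum_{i,j,k,l}A_{ik}B_{jl}P_{ij}P_{kl},\tag{1}$$
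where $P\ge0$ has row sums $1$ and column sums $\lambda$.

Let $\mathrm{lcs}(G,H)$ be the largest number of edges of a common subgraph. The edit distance is $\mathrm{ed}(G,H)=e(G)+e(H)-2\,\mathrm{lcs}(G,H)$. If $n=m$, then $\mathrm{lcs}\le\mathrm{ov}$.

### 2.2 Siamese Models

A *Siamese model with code length $b$* has two parts. The *encoder* maps a graph and a random seed to $b$ bits, with the same seed used for both graphs. The *head* maps the two codes, the orders $n,m$ and the seed to a prediction $\widehat D$. The *error* on $(G,H)$ is $\mathbb E|\widehat D-D(G,H)|$. Neither part is limited computationally. A *query* to a graph asks for the degree of a vertex or for its $i$-th neighbor.

### 2.3 Sparse Graph Classes

A class $\mathcal C$ is *separable* if it is closed under subgraphs and its $n$-vertex members have treewidth $O(n^\beta)$ for some $\beta<1$. Equivalently, it is subgraph-closed and has strongly sublinear separators. Every proper minor-closed class is separable (Alon et al., 1990).

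A *depth-$r$ minor* is obtained by contracting disjoint connected subgraphs of radius at most $r$ and taking a subgraph. Dvořák & Norin (2016) show that a subgraph-closed class is separable exactly when the average degree of its depth-$r$ minors is bounded by a polynomial in $r$. Hence, for fixed $r$, these minors again form a separable class. Applying separators recursively (Lipton & Tarjan, 1980) gives part (b) of the following.

**Fact 1.** *Let $\mathcal C$ be separable, and let $F$ range over the depth-$r$ minors of its members.*

*(a) There is $\alpha_r\ge1$ with $e(F)\le\alpha_r|V(F)|$.*

*(b) For all $d$ and $\eta>0$ there is $k$ such that, if $F$ has maximum degree at most $d$, then deleting some set of at most $\eta|V(F)|$ edges leaves components of order at most $k$.*

We write $\alpha=\alpha_0$. On $\mathcal C$ we have $0\le D\le2\alpha$. So small relative error implies small additive error, and approximating $D$ to arbitrary fixed accuracy is equivalent to doing so for $\sqrt D$.

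## 3 The Dichotomy

### 3.1 Motivation

We want one model whose error is at most $\varepsilon$ on every pair of graphs in $\mathcal C$. Vertices of high degree create three difficulties.

- Star forests with star sizes $4,4^2,4^3,\dots$ are pairwise far apart, so no finite list of prototypes approximates even the forests.
- Different degree scales cannot be compared independently, because they compete for the same low-degree vertices.
- The neighborhood of a single vertex can store information at many scales at once.

The first two can be overcome. The third cannot, and it has a precise form.

**Definition 1.** Let $\ell\ge2$. An *$\ell$-bouquet* with multiplicities $t_1,\dots,t_s$ consists of a *root*, $s$ *centers*, and $t_i$ paths of length $\ell$ from the root to the $i$-th center. The paths are disjoint except at their ends. A separable class is *wild* if, for some $\ell$, it contains every disjoint union of $\ell$-bouquets. Otherwise it is *tame*.

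**Theorem 1** (Dichotomy). *Let $\mathcal C$ be separable.*

*(a) If $\mathcal C$ is tame, then for every $\varepsilon>0$ there is one Siamese model with error at most $\varepsilon$ on all pairs in $\mathcal C$, of all orders. Its code length depends only on $\mathcal C$ and $\varepsilon$, and its encoder makes $O_{\mathcal C,\varepsilon}(\log n)$ queries to an $n$-vertex graph. Its head ignores the seed and sees $(n,m)$ only through a label from a finite set.*

*(b) If $\mathcal C$ is wild, then for every $\gamma>0$ there is $\varepsilon>0$ such that the following holds for all large $n$. Every Siamese model with error at most $\varepsilon$ on all pairs in $\mathcal C$ of equal order at most $n$ has code length at least $n^{1-\gamma}$.*

*Both parts also hold with $\mathrm{ed}/\max(n,m)$ in place of $D$.*

Part (a) is proved in Appendices A–C and part (b) in Appendix D.

### 3.2 Model Architecture

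Part (a) reduces, by blowing up vertices, to the following statement.

**Proposition 1.** *Let $\mathcal C$ be tame and $\varepsilon>0$. There are a finite set $\Sigma$, a function $g:\Sigma^2\to[0,\alpha]$, and randomized encoders $c_N$ with values in $\Sigma$ that make $O(\log N)$ queries, such that*
$$\mathbb E\,\bigl|g(c_N(G),c_N(H))-\mathrm{lcs}(G,H)/N\bigr|\le\varepsilon$$
*for all $N\ge2$ and all $G,H\in\mathcal C$ with at most $N$ vertices.*

The encoder has four stages.

1. It sorts vertices into well-separated degree levels.
2. It cuts the graph into clusters. A cluster has boundedly many high-degree vertices, with small pieces attached to them. This is the only stage that uses tameness.
3. It describes each level by a template from a finite list and two exponents. These record how often pieces and clusters are repeated.
4. It writes this description into boundedly many vectors of bounded norm and projects them randomly.

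The head puts a price on each kind of small subgraph that different levels may exchange. Once prices are fixed, the levels decouple, and the value of a level stabilizes as its exponents grow. The resulting head has the form
$$\max_\rho\ \min_p\ \sum_c u_{\rho,p}(c)\,\omega_c.\tag{2}$$
All three index sets are finite, the coefficients $u_{\rho,p}(c)$ are fixed, and each $\omega_c$ is linear in the inner products of the encoded vectors. So (2) is a fixed ReLU network applied to kernel values.

### 3.3 Generalization

**Corollary 1** (From small graphs to large graphs). *Fix a tame class, $\varepsilon>0$, and the encoder and labels of Theorem 1(a). There is $n_0$ with the following property. If a head with values in $[0,2\alpha]$, depending only on the codes and the label, has error at most $\beta$ on all pairs of order at most $n_0$, then it has error at most $\beta+\varepsilon$ on all pairs.*

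*Proof.* A pair $(G,H)$ determines the number $D(G,H)\in[0,2\alpha]$ and the law of its codes and label on a fixed finite set. These data lie in a bounded finite-dimensional set. Hence there is a finite list of pairs such that every pair is within $\varepsilon/2$ in $D$, and within $\varepsilon/(4\alpha)$ in total variation, of a listed pair. The errors of any head on two such pairs differ by at most $\varepsilon$. Let $n_0$ be the largest order in the list. ∎

In particular, a head that minimizes the worst error on pairs of order at most $n_0$ has error at most $2\varepsilon$ everywhere.

NeuralGW asks only for small average error on two independent samples from a distribution. This weaker goal, if required for every distribution, has the same boundary.

**Theorem 2** (Independent pairs). *Let $\mathcal C$ be wild and let $d\ge1$ be an integer. There is $\varepsilon>0$ such that, for all large $n$, some distribution on graphs in $\mathcal C$ of order at most $n$ forces code length $\Omega(\log^dn)$ for average error $\varepsilon$ on two independent samples.*

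The proof is in Appendix D.

### 3.4 Complexity Analysis

Fix a tame class and $\varepsilon$. The encoder samples $O(\log n)$ vertices and makes a bounded number of queries for each. The head is a finite table. An estimate of the distance matrix of $R$ graphs therefore costs $O(R\log n)$ queries and $O(R^2)$ table lookups. On a wild class, the codes need at least $n^{1-\gamma}$ bits each, while the whole graph can be written in $O(n\log n)$ bits.

## 4 Related Work

### 4.1 Algorithms and Lower Bounds for Graph Comparison

Breitung et al. (2026) prove that $nD\le\mathrm{ed}\le2nD$ for graphs of equal order. A factor of two is too coarse for our purposes, so we treat fractional couplings directly. The passage from couplings to blow-ups is known in the limit (Grohe, 2024), and Appendix C uses a quantitative form. Dahan et al. (2026) approximate edit distance within $\varepsilon n^2$ under bounded VC dimension. At that accuracy all sparse graphs look alike.

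Our encoder uses the local partitions of Hassidim et al. (2009), as do Newman & Sohler (2013). The ideas of grouping high-degree vertices by scale, matching only comparable degrees, and rounding multiplicities come from the work on forests by Kusumoto & Yoshida (2014) and Rautenbach & Werner (2024). What is new on the positive side is the derivation of this structure from the absence of bouquets, and the compression of unboundedly many scales into a constant number of bits.

Our lower bound rests on the hidden hypermatching theorem of Verbin & Yu (2011). It uses a variant of their encoding of parities by paths; Bury & Schwiegelshohn (2015) used the same theorem for matching size. Andoni et al. (2008) proved earlier communication bounds for earth mover's distance over the Hamming cube. The new step is to realize that distance as a GW distance inside every wild class, with only $n^{\gamma}$ vertices per point.

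### 4.2 Learning-Based Approximation

The size-independent theorem of Chen & Wang (2023) relies on a compact ground space, which has no analogue here. Amran et al. (2026) prove universal approximation on sparse graphs for functions that are continuous in a metric derived from color refinement. GW separates graphs that color refinement does not, such as a union of triangles and a union of hexagons.

## 5 Consequences for Concrete Domains

### 5.1 Minor-Closed Classes

A graph has *treedepth at most three* if each component becomes a star forest after deleting one vertex.

**Corollary 2.** *A proper minor-closed class is tame if and only if it omits some graph of treedepth at most three.*

*Proof.* Unions of 2-bouquets have treedepth at most three, so a class containing all such graphs is wild. Conversely, in an $\ell$-bouquet, contract one path of each center to an edge and the other paths to length two. This gives a star forest plus a universal vertex, with arbitrary star sizes. Every graph of treedepth at most three is a subgraph of a disjoint union of these. ∎

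Table 1 gives examples. Bouquets have treewidth two and no cycles shorter than $2\ell$, and a center of multiplicity $t$ gives a $K_{2,t}$ minor. Deleting $c$ vertices damages at most $c$ bouquets.

Table 1: Code length at fixed accuracy

| Class | Bits |
|---|---|
| Separable classes of bounded degree | $O(1)$ |
| Forests, outerplanar graphs, $K_{2,t}$-minor-free graphs | $O(1)$ |
| Any of these with $O(1)$ arbitrary extra vertices | $O(1)$ |
| Treedepth at most three, series-parallel, planar | at least $n^{1-\gamma}$ |
| Planar graphs with any fixed lower bound on the girth | at least $n^{1-\gamma}$ |

As a by-product, Lemma 3 learns any graph in a tame class up to $\varepsilon n$ edits from $O(\log n)$ queries. Every graph property is therefore testable on a tame class with $O(\log n)$ queries. This extends and sharpens the polylogarithmic bounds for forests and outerplanar graphs.

### 5.2 Models with an MMD Layer

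**Corollary 3.** *Let $\mathcal C$ be wild and $\gamma>0$. There is $\varepsilon>0$ such that the following holds for large $n$. Suppose $g(\mathrm{MMD}_1,\dots,\mathrm{MMD}_S)$ is within $\varepsilon$ of $D$ on all pairs in $\mathcal C$ of equal order at most $n$. Here the node embeddings are arbitrary functions of the individual graphs, the kernels are bounded by one, and $g$ is $L$-Lipschitz for the maximum norm, with $L\ge1$. Then $SL^2\ge n^{1-\gamma}$.*

*Proof.* Each MMD is the distance between two kernel means of norm at most one. Project the means randomly to $O_\varepsilon(L^2\log 2S)$ dimensions, and round each coordinate to $O_\varepsilon(\log 2SL)$ bits. By the Johnson–Lindenstrauss lemma, all $S$ distances are preserved within $\varepsilon/L$ with probability $1-\varepsilon$. After clipping the output to $[0,2\alpha]$, we have a Siamese model with error $O(\varepsilon)$ and code length $O_\varepsilon(SL^2\log^2 2SL)$. Apply Theorem 1(b) with $\gamma/2$. ∎

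## 6 Conclusion

On classes with small separators, separate encoding either compresses GW comparison to a constant number of bits or hardly compresses it at all. Bouquets decide which.

There are several limitations. The constants in Theorem 1(a), and the threshold $n_0$, are very large and not explicit. The encoder is a sampling algorithm, and we do not claim that training a GIN or a Transformer finds it. The accuracy in Theorem 1(b) depends on $\gamma$, and for independent pairs we prove only polylogarithmic lower bounds. Classes without small separators are not classified.

## A Technical Lemmas

A *$(k,h)$-pattern* has $h$ roots, $h$ centers for each root, and $h$ paths from each root to each of its centers. The paths have lengths in $[2,k+1]$ and are disjoint except at their ends. The *blow-up* $G^a$ replaces each vertex by $a$ independent copies and each edge by $K_{a,a}$.

**Lemma 1.** *Let $\mathcal C$ be tame.*

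*(a) For every $k$ there is $h$ such that no member of $\mathcal C$ contains a $(k,h)$-pattern.*

*(b) For fixed $a$, the subgraphs of the graphs $G^a$, $G\in\mathcal C$, form a tame class.*

*Proof.* (a) Apply the pigeonhole principle to paths, then centers, then roots. It shows that a $(k,kh)$-pattern contains a $(k,h)$-pattern whose paths all have one length $\ell$. If (a) failed, one value of $\ell$ would occur for arbitrarily large $h$. Then $\mathcal C$ would contain every union of $\ell$-bouquets.

(b) A subgraph of $G^a$ on $n'$ vertices lies in $F^a$ for a subgraph $F\subseteq G$ with at most $n'$ vertices. Since $\mathrm{tw}(F^a)\le a(\mathrm{tw}(F)+1)$, the class is separable.

Suppose $G^a$ contains a pattern with all lengths $\ell$ and with parameter $h'>a(h+h^2+\ell h^3)$. Greedily choose $h$ roots and $h$ centers for each, all with distinct projections to $G$. Then choose the $h^3$ paths one at a time, so that each projected interior avoids the projections of all vertices chosen earlier. This is possible because fewer than $h'$ vertices are forbidden and each is interior to at most one path. Each projected interior is connected and adjacent to both projected ends, so it yields a path of length in $[2,\ell]$. Hence $G$ contains an $(\ell,h)$-pattern. By (a), $h'$ is bounded for each $\ell$. ∎

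The next lemma is essentially due to Hassidim et al. (2009).

**Lemma 2** (Local partition). *Fix a separable class and $r,d,\eta>0$, allowing $r=0$. There are $k$ and a randomized rule that partitions every depth-$r$ minor of maximum degree at most $d$ into connected parts of order at most $k$. In each component $K$ it cuts at most $\eta|V(K)|$ edges in expectation. The part of a vertex is determined by a neighborhood of bounded radius and the random numbers attached to it.*

*Proof.* Take $k$ from Fact 1(b) with $\eta/8$, and proceed in rounds. A *candidate* is a connected set $S$ of at most $k$ remaining vertices with at most $\eta|S|/2$ edges to the other remaining vertices. By Fact 1(b), candidates cover at least half of the remaining vertices of $K$.

Give the candidates independent uniform priorities. Remove, as a part, each candidate whose priority is the smallest among those it meets. A candidate meets at most $c=c(d,k)$ candidates, so a round removes at least a $1/(2c)$ fraction of the remaining vertices in expectation. After boundedly many rounds, at most $\eta|V(K)|/(2d)$ vertices remain in expectation. Make them singletons. The removed candidates and the singletons each account for at most $\eta|V(K)|/2$ cut edges in expectation. Each round is local. ∎

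## B Proof of Proposition 1

Let $\varepsilon<1/2$ and $J=\lceil1/\varepsilon\rceil$. We obtain error $O(\varepsilon)$ with a constant depending only on $\alpha$, which suffices. "Bounded" means bounded in terms of $\mathcal C$ and $\varepsilon$.

### B.1 Levels

Given an integer $\Delta$, take $k$ from Lemma 2 with $(r,d,\eta)=(0,\Delta,\varepsilon)$, and take $h$ from Lemma 1(a). Put
$$\kappa=k\Delta,\qquad q=\lceil2^{h^2+h}\kappa/\varepsilon\rceil,\qquad\Lambda=q^J,\qquad\Delta^+=\lceil\alpha_kh^3\kappa^2/\varepsilon\rceil.$$
The shared seed makes three uniform choices.

- It draws $\Delta$ from $\Delta_1,\dots,\Delta_J$, where $\Delta_1=J$ and $\Delta_{i+1}=\Delta_i^+$.
- It draws $\theta$ from $\{0,\dots,J-1\}$. Put $d_j=q^{\theta+(j-2)J}$ for $j\ge1$.
- It draws $\delta$ from $\delta_1,\dots,\delta_J$, where $\delta_1=\varepsilon/(h\kappa)$ and $\delta_{i+1}=\delta_i^-$. Here $\delta^-\in(0,\varepsilon\delta]$ is a function of $(\Delta,\delta)$, fixed in (4) below.

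We may assume $\delta^-N>\Delta^+$ for all choices. Otherwise $N$ is bounded, and the code can be the graph itself together with $N$.

A vertex of degree $x$ is

- *low* (level $0$) if $x\le\Delta$;
- a *hub of level $j$* if $\Delta^+<x\le\delta^-N$ and $d_j\le x<d_{j+1}/q$;
- a *giant* (level $\infty$) if $x>\delta N$.

There are at most $z=\lceil2\alpha/\delta\rceil$ giants. Delete all other vertices, and call the resulting graph with its levels $G'$. Each vertex is deleted with probability at most $3/J$, so $O(\varepsilon N)$ edges are lost in expectation.

Let $\mathrm{lcs}^*$ and $\mathrm{ed}^*$ be defined using only maps that preserve levels. Degrees at different levels differ by a factor of at least $1/\varepsilon$. So if a common subgraph identifies $u$ with $v$ at a different level, it has at most $\varepsilon(\deg u+\deg v)$ edges at that vertex. Summing gives
$$\mathbb E\,|\mathrm{lcs}(G,H)-\mathrm{lcs}^*(G',H')|=O(\varepsilon N).\tag{3}$$
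From now on the levels stay fixed when edges are edited. One edit changes $\mathrm{lcs}^*$ by at most one.

### B.2 A Normal Form

A *template* is a graph on giants labelled $1,\dots,z$, hubs and low vertices, with three properties. Every edge has a low endpoint. Low vertices have degree at most $\Delta$. The components induced on the low vertices, called *pieces*, have order at most $k$.

For a template $X$, form $X[s,t]$ as follows. Replace every piece by $2^s$ copies with the same attachments. Then take $2^t$ copies of the result, sharing only the giants. Thus $e(X[s,t])=2^{s+t}e(X)$.

**Lemma 3.** *There is a finite set $\mathcal X$ of templates that does not depend on $\theta,\delta^-,N$ or $G$. There are integers $s_j\ge0$, independent of $G$, with $s_0=0$ and $2^{s_j}\le\max(1,d_j)$ for $j\ge1$. With $O(\log N)$ queries one can compute $X_j\in\mathcal X$ and integers $t_j\ge0$, for $j=0$ and for all $j$ with $d_j\le\delta^-N$, such that the following holds. Give the hubs of $G_j=X_j[s_j,t_j]$ level $j$, and glue the $G_j$ along the giants to form $G^\circ$. Then*
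$$e(G^\circ)\le2\Delta N,\qquad\mathbb E\,\mathrm{ed}^*(G',G^\circ)=O(\varepsilon N).$$

*Proof.* All random samples attached to a vertex are drawn once and reused.

**1) Pieces.** At most $2\alpha N/\Delta^+$ vertices of $G'$ are not low. They span $O(\varepsilon N)$ edges, which we delete. Apply Lemma 2 to the graph induced on the low vertices and delete the cut edges. The parts are the pieces. A piece meets at most $\kappa$ edges, so we can afford to add or discard $O(\varepsilon N/\kappa)$ pieces in expectation. The *support* of a piece is the set of hubs adjacent to it. It has at most $\kappa$ elements and contains no giants.

**2) Accepted supports.** Every hub samples $q$ independent uniform neighbors in $G$ and *claims* the supports of the pieces it hits. A nonempty support is *accepted* if its hubs all have the same level and all claim it. Discard the pieces whose support is nonempty and not accepted.

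To count these pieces, call two hubs *linked* if some piece is adjacent to both. Call them *strongly linked* if at least $h^3$ pieces are. We consider three groups of pieces.

*(i) The support contains a pair that is not strongly linked.* Contract each piece with nonempty support into a uniformly random hub of that support. This gives a depth-$k$ minor on the hubs, in which each linked pair is an edge with probability at least $1/\kappa$. By Fact 1(a), there are at most $\kappa\alpha_k\cdot2\alpha N/\Delta^+$ linked pairs. This group has at most $h^3$ times as many pieces, hence at most $2\alpha\varepsilon N/\kappa$.

*(ii) The support contains a hub that is strongly linked to at least $h^2+h$ hubs.* Suppose there were $h$ such hubs, and take them as roots. Greedily choose $h$ strongly linked centers for each, with all roots and centers distinct. Then choose $h$ pieces for each root–center pair, with all $h^3$ pieces distinct. Each chosen piece supplies a path of length in $[2,k+1]$. This is a $(k,h)$-pattern, a contradiction. So this group has at most $h\delta N\le\varepsilon N/\kappa$ pieces.

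*(iii) All other pieces.* A hub $u$ belongs to at most $2^{h^2+h}$ of their supports. Consider one of these, shared by $\mu$ pieces. The probability that $u$ fails to claim it is at most $(1-\mu/\deg u)^q$, and $\mu(1-\mu/\deg u)^q\le\deg(u)/q$. If the support contains a hub of lower level than $u$, then $\mu\le\deg(u)/q$. Summing over hubs and supports, the expected number of discarded pieces in this group is at most
$$2\cdot2^{h^2+h}\cdot2\alpha N/q\le4\alpha\varepsilon N/\kappa.$$

**3) Clusters.** Form the incidence graph between hubs and accepted supports. It has maximum degree at most $q$. It is a depth-$k$ minor of $G$, obtained by contracting one piece for each support. Each of its components lies in a single level. If there are $\nu_j$ hubs of level $j$, that level has at most $(q+1)\nu_j$ vertices. Also $\sum_j\nu_jd_j\le2\alpha N$.

Apply Lemma 2 to this graph with $\eta=\varepsilon/(\kappa\Lambda(q+1))$. Whenever an edge at a support is cut, discard all pieces with that support. At level $j$ these number at most $\Lambda d_j$. The expected total is at most $\sum_j\eta(q+1)\nu_j\Lambda d_j\le2\alpha\varepsilon N/\kappa$.

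A *cluster* of level $j\ge1$ consists of the hubs of one part, if it has any, and the surviving pieces attached to them. Each piece with empty support is a cluster of level $0$. Clusters are disjoint, and edges leave them only toward giants. All rules so far are local. With boundedly many queries we can decide whether a vertex lies in a surviving piece and, if so, find that piece and the hubs of its cluster.

**4) Estimating a cluster.** Order the boundedly many hubs of each cluster. The *kind* of a piece is its isomorphism type together with its attachments to these hubs and to the giants. Let $K$ bound the number of kinds, and put $\eta_1=\varepsilon/(K\kappa)$. For $j\ge1$, let $2^{s_j}$ be the largest power of two not exceeding $\max(1,\eta_1d_j)$.

Consider a cluster of level $j\ge1$ and a kind attached to its hub $u$. Sample $\lceil(\Lambda/\eta_1)^2\rceil$ neighbors of $u$ and take the fraction lying in surviving pieces of that kind. Multiply by $\deg u$ and divide by the number of neighbors of $u$ in one such piece. This estimates the number of pieces of that kind with mean absolute error at most $\eta_1d_j$.

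Round the estimate to the nearest multiple of $2^{s_j}$. The mean error is now at most $3\eta_1d_j$. (If $s_j=0$, rounding at most doubles the error, because the true count is an integer.) The rounded count is at most $(2\Lambda/\eta_1+1)2^{s_j}$.

So each cluster has an estimate $Y[s_j,0]$, with $Y$ in a fixed finite set $\mathcal Y$ of templates. Clusters of level $0$ are known exactly. Replacing all clusters by their estimates changes at most $3K\eta_1\sum_j\nu_jd_j=O(\varepsilon N/\kappa)$ pieces in expectation.

**5) Counting clusters.** For $i=(j,Y)$, let $n_i$ be the number of clusters with that level and estimate. Let $\mu_i$ be the true number of low vertices in them, and let $\sigma_i$ be the number of low vertices of $Y[s_j,0]$. Ignore the indices with $\sigma_i=0$. Step 4 gives $\mathbb E\sum_i|\mu_i-n_i\sigma_i|=O(\varepsilon N/\Delta)$.

There are $O(\log N)$ indices. An empirical distribution on $r$ outcomes from $Q$ samples has mean $\ell_1$ error at most $\sqrt{r/Q}$. So $O(\log N)$ uniform vertices give estimates with $\sum_i\hat\mu_i\le N$ and $\mathbb E\sum_i|\hat\mu_i-\mu_i|\le\varepsilon N/\Delta$. Giants can be numbered in the order in which they are encountered.

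Let $\hat n_i$ be the integer nearest to $\hat\mu_i/\sigma_i$. Then $|\hat n_i-n_i|\sigma_i\le2|\hat\mu_i-n_i\sigma_i|$ and $\sum_i\hat n_i\sigma_i\le2N$. Each low vertex meets at most $\Delta$ edges. Hence using the counts $\hat n_i$ costs $O(\varepsilon N)$ edits in expectation and leaves at most $2\Delta N$ edges.

**6) Rounding the counts.** Let $\sigma_{\max}$ be the largest number of low vertices of a member of $\mathcal Y$, and put $\eta_2=\varepsilon/(\Delta|\mathcal Y|\sigma_{\max})$. Let $2^{t_j}$ be the largest power of two not exceeding $\max(1,\eta_2\sum_Y\hat n_{j,Y})$. Round each $\hat n_{j,Y}$ down to a multiple of $2^{t_j}$. This removes at most an $\varepsilon/\Delta$ fraction of the low vertices of each level, hence $O(\varepsilon N)$ edges. The rounded counts divided by $2^{t_j}$ are at most $2/\eta_2$. Let $X_j$ consist of that many copies of each $Y$, sharing the giants.

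None of the bounds defining $\mathcal Y$ and $\mathcal X$ involves $\theta$, $\delta^-$ or $N$. ∎

### B.3 Comparing Two Normal Forms

Let $G^\circ$ and $H^\circ$ have levels $G_j=X_j[s_j,t_j]$ and $H_j=Y_j[s_j,t'_j]$. A level without edges is regarded as absent. Put $E=e(G^\circ)+e(H^\circ)$.

**Lemma 4.** *For a suitable choice of $\delta^-$, there are boundedly many vectors $\phi_i(G^\circ)$ of squared norm at most $2\Delta$, and a function $\Psi$ of the form (2), such that*
$$|N\Psi-\mathrm{lcs}^*(G^\circ,H^\circ)|=O(\varepsilon(E+N)).$$
*Here $\Psi$ is a function of the inner products among the vectors $\phi_i(G^\circ)$ and $\phi_i(H^\circ)$, and it depends only on $\mathcal C,\varepsilon,\Delta,\delta$.*

*Proof.* **1) Prices.** Fix a bijection $\rho$ between the two sets of $z$ giants, and identify them. Let $\mathrm{lcs}_\rho$ be the optimum among maps consistent with $\rho$, so that $\mathrm{lcs}^*=\max_\rho\mathrm{lcs}_\rho$.

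A *fragment* is a connected graph on at most $k$ low vertices, together with some edges from them to giants. Let $\mathcal T$ be the finite set of fragment types, up to isomorphisms fixing the giants.

An *arrangement* of a pair $(U,V)$ consists of a common subgraph $F$ that respects levels and $\rho$, a family of fragments in $U$, and a family of fragments in $V$. Within each graph, the copy of $F$ and the fragments must be disjoint outside the giants. The *vector* of the arrangement is $(g,a,b)$. Here $g=e(F)$, and $a_\tau$ and $b_\tau$ are the total numbers of edges in the fragments of type $\tau$ in $U$ and in $V$. For $p\in[0,1]^{\mathcal T}$ define
$$f_p(g,a,b)=g+\sum_\tau\bigl(p_\tau a_\tau+(1-p_\tau)b_\tau\bigr),\qquad f=\min_pf_p=g+\sum_\tau\min(a_\tau,b_\tau).$$

Then $\mathrm{lcs}_\rho$ is the maximum of $f(\sum_j\zeta_j)$, where $\zeta_j$ ranges over the vectors of arrangements of $(G_j,H_j)$. Indeed, remove the giants from a common subgraph of $G^\circ$ and $H^\circ$. A component containing a hub of level $j$ lies in $G_j$ and in $H_j$. Every other component, with its edges to giants, is a fragment. Conversely, fragments of equal type can be matched across levels.

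Let $v_p(U,V)$ be the maximum of $f_p$ over arrangements of $(U,V)$. It has three properties.

- **(P1)** $0\le v_p\le e(U)+e(V)$, and $|v_p-v_{p'}|\le\|p-p'\|_\infty\,(e(U)+e(V))$.
- **(P2)** $v_p(U,V)\le v_p(U,\emptyset)+v_p(\emptyset,V)+\min(e(U),e(V))$.
- **(P3)** $2^{-s-t}v_p(X[s,t],Y[s,t])$ is nondecreasing in $s$ and in $t$.

The first is immediate, and the second follows by dropping $F$. For the third, increase $t$ by taking two copies of an arrangement that share the giants. Increase $s$ by taking two copies that share the hubs and the giants. In both cases the vector doubles, because every edge has a low endpoint.

**2) Finitely many classes.** Let $e_{\max}=\max_{X\in\mathcal X}e(X)$, and choose an integer $r_0\ge0$ with $2^{r_0}\ge e_{\max}/\varepsilon$. A *unit* $(X,Y;s,t)$ stands for the pair $(X[s,t],Y[s,t])$ and has *weight* $2^{s+t}$.

If level $j$ is present in both graphs and $|t_j-t_j'|\le r_0$, put $t=\min(t_j,t'_j)$ and form the unit
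$$(X_j[0,t_j-t],\ Y_j[0,t'_j-t];\ s_j,t).$$
Otherwise form the units $(X_j,\emptyset;s_j,t_j)$ and $(\emptyset,Y_j;s_j,t'_j)$ for whichever sides are present. In this second case one side has at most $\varepsilon$ times as many edges as the other. By (P2), passing from levels to units lowers the sum of the values $v_p$ by at most $\varepsilon E$. The total weight is at most $E$, and the pairs $(X,Y)$ come from a fixed finite set.

Let $\mathcal P=\{0,1/J,\dots,1\}^{\mathcal T}$. For each $\rho$, each $p\in\mathcal P$ and each pair $(X,Y)$, consider
$$u(s,t)=\varepsilon\bigl\lfloor2^{-s-t}v_p(X[s,t],Y[s,t])/\varepsilon\bigr\rfloor.$$
By (P1) and (P3), this function is nondecreasing and takes finitely many values. Each of its superlevel sets in $\mathbb N^2$ has finitely many minimal elements (Dickson's lemma). Hence there is one $M$ such that all these functions satisfy $u(s,t)=u(s\wedge M,t\wedge M)$, where $\wedge$ denotes the minimum.

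Call $c=(X,Y,s\wedge M,t\wedge M)$ the *class* of the unit, and write $u_{\rho,p}(c)$ for this value. Let $N\omega_c$ be the total weight of the units of class $c$. Define $\Psi$ by (2), with $p$ ranging over $\mathcal P$.

The quantities $\mathcal T,e_{\max},r_0,M$ do not depend on $\delta^-$. We can therefore fix $\delta^-\le\varepsilon\delta$ so that
$$2^{r_0+M+1}e_{\max}\,\delta^-\le\varepsilon^2/(2|\mathcal T|+1)^2.\tag{4}$$

**3) Upper bound.** For every $p\in\mathcal P$,
$$\mathrm{lcs}_\rho\le\sum_jv_p(G_j,H_j)\le N\sum_cu_{\rho,p}(c)\,\omega_c+2\varepsilon E.$$

**4) Lower bound.** Split each unit into $2^{t-t\wedge M}$ *blocks* $(X[s,t\wedge M],Y[s,t\wedge M])$. Blocks share only giants, so their arrangements can be combined freely. Since $2^s\le\delta^-N$, (4) shows that each block $B$ has $w_B\le\varepsilon^2N/(2|\mathcal T|+1)^2$ edges.

For $p\in\mathcal P$, a block from a unit of class $c$ satisfies $v_p(B)\ge2^{s+t\wedge M}u_{\rho,p}(c)$. With (P1), this gives
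$$\min_{p\in[0,1]^{\mathcal T}}\sum_Bv_p(B)\ \ge\ N\min_{p\in\mathcal P}\sum_cu_{\rho,p}(c)\,\omega_c-\varepsilon E.$$
By the minimax theorem, the left side equals $f(\sum_B\bar\zeta_B)$ for some points $\bar\zeta_B$, each in the convex hull of the arrangement vectors of $B$.

Choose independent random arrangements of the blocks with these means. Each coordinate of their sum has variance at most $\sum_Bw_B^2\le E\max_Bw_B$. There are $2|\mathcal T|+1$ coordinates, and $f$ is 1-Lipschitz for the $\ell_1$ norm. So some choice loses at most $\varepsilon\sqrt{NE}$. Together with Step 3, maximizing over $\rho$ proves the stated estimate.

**5) The weights are inner products.** Let $\mathbf e_{j,t}$ be orthonormal vectors. For $X\in\mathcal X$ with at least one edge, $0\le r\le r_0$ and $0\le x,y\le M$, put
$$\phi_{X,r,x,y}(G^\circ)=\sum_j\sqrt{2^{s_j+t_j-r}/N}\ \mathbf e_{j,\,t_j-r}.$$
The sum is over the levels with $X_j=X$, $t_j\ge r$, $s_j\wedge M=x$ and $(t_j-r)\wedge M=y$. The squared norm is at most $e(G^\circ)/N\le2\Delta$.

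For $\min(r,r')=0$, the number $N\langle\phi_{X,r,x,y}(G^\circ),\phi_{Y,r',x,y}(H^\circ)\rangle$ is exactly the total weight of the two-sided units with templates $X,Y$, offsets $r,r'$ and truncated exponents $x,y$.

For a one-sided class $c=(X,\emptyset,x,y)$, we subtract the paired levels from all levels:
$$\omega_c=\|\phi_{X,0,x,y}(G^\circ)\|^2-\sum2^r\langle\phi_{X,r,x,y'}(G^\circ),\phi_{Y,r',x,y'}(H^\circ)\rangle.$$
This sum is over $Y,r,r',y'$ with $\min(r,r')=0$ and $(y'+r)\wedge M=y$. The other side is symmetric. ∎

### B.4 The Code

Multiply every $\phi_i$ by a shared matrix of independent random signs with $d$ rows, scaled by $d^{-1/2}$. Each inner product is then estimated without bias and with variance at most $2(2\Delta)^2/d$ (Alon et al., 1999).

The function $\Psi$ is Lipschitz with a bounded constant. So for a bounded $d$, with probability at least $1-\varepsilon$, the projected vectors have bounded norms and determine $\Psi$ within $\varepsilon$. The code consists of $(\Delta,\delta)$ and these vectors, rounded to a sufficiently fine finite grid. The head evaluates $\Psi$ and clips it to $[0,\alpha]$.

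Lemma 3 gives $\mathbb E E=O(N)$. Combining (3) with Lemmas 3 and 4 gives error $O(\varepsilon)$. ∎

## C Proof of Theorem 1(a)

Let $n\le m$, $\lambda=n/m$ and $a=\lceil\varepsilon^{-4}\rceil$. If $\lambda<\varepsilon$, then $\mathrm{ov}\le\lambda^2e(H)\le\alpha\varepsilon n$. By (1), $D=e(G)/n+O(\varepsilon)$ in this case. Otherwise put $b=\lceil\lambda a\rceil\le a$. We claim that
$$|\mathrm{ov}(G,H)-\mathrm{lcs}(G^a,H^b)/a^2|=O(\varepsilon n).\tag{5}$$

Given a partial injection from $G^a$ to $H^b$, let $aP_{ij}$ count the copies of $i$ sent to copies of $j$. The objective in (1) at $P$ is the number of preserved edges divided by $a^2$. The matrix $(\lambda a/b)P$ has row sums at most $1$ and column sums at most $\lambda$, so it can be increased to a feasible matrix. Hence $\mathrm{ov}\ge(\lambda a/b)^2\,\mathrm{lcs}(G^a,H^b)/a^2$, and $\lambda a/b\ge1-\varepsilon$.

Conversely, take an optimal $P$. Let each copy of $i$ independently choose $j$ with probability $(1-\varepsilon)P_{ij}$, and otherwise choose nothing. Cancel all choices of any $j$ that is chosen more than $b$ times. What remains defines a partial injection into $H^b$. Condition on the two ends of an edge of $G^a$ choosing adjacent vertices $j$ and $l$. By Chebyshev's inequality, the probability that at least $b$ other copies choose $j$ is at most $\lambda a/(\varepsilon\lambda a)^2\le\varepsilon$. The same holds for $l$. So $\mathrm{lcs}(G^a,H^b)/a^2\ge(1-\varepsilon)^2(1-2\varepsilon)\,\mathrm{ov}$. Both quantities in (5) are at most $\alpha n$, which proves (5).

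Apply Proposition 1, with accuracy $\varepsilon^2/a$, to the tame class of Lemma 1(b). Encode a graph $F$ of order $n'$ by the list of codes $c_N(F^i)$, for $1\le i\le a$ and all powers of two $N\in[an',2an'/\varepsilon]$. The list has bounded length. A query to $F^i$ is simulated by one query to $F$.

If $\lambda\ge\varepsilon$, the least power of two $N\ge am$ occurs in both lists. We obtain $\mathrm{lcs}(G^a,H^b)$, $e(G)=\mathrm{lcs}(G,G)$ and $e(H)=\mathrm{lcs}(H,H)$, each with mean error at most $\varepsilon^2N/a\le2\varepsilon n$. Then (1) and (5) give $D$ with error $O(\varepsilon)$. If $\lambda<\varepsilon$, the estimate of $e(G)$ suffices.

Besides the codes, the head needs to know which graph is smaller, which case holds, the value of $b$, the positions of $N$ in the lists, and the bounded numbers $\lambda$ and $N/n$ to bounded precision. This is a label from a finite set.

For edit distance, use the codes with $i=1$. If $\lambda<\varepsilon$, use $\mathrm{ed}/m=e(H)/m+O(\varepsilon)$. Rescaling $\varepsilon$ completes the proof. ∎

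## D Proofs of Theorem 1(b) and Theorem 2

Fix $\ell$ such that $\mathcal C$ contains all unions of $\ell$-bouquets. For two bouquets with sorted multiplicities $t_1\ge\dots\ge t_C$ and $t'_1\ge\dots\ge t'_C$, define their *intersection* as $I=\sum_i\min(t_i,t'_i)$.

**Lemma 5.** *Let $G$ and $H$ each be a disjoint union of $R$ $\ell$-bouquets. Suppose every bouquet has $W$ paths, $C$ centers and multiplicities at most $T$, where $T\ge2$. Let $I^*$ be the largest total intersection under a bijection between the bouquets. Then*
$$(\ell-1)RW+I^*\le\mathrm{lcs}(G,H)\le\mathrm{ov}(G,H)\le(\ell-1)RW+I^*+R(2T+3C+1).$$

*Proof.* For the first inequality, match the roots optimally and the centers in sorted order. Then $I^*$ paths can be matched completely. Match the remaining paths within each pair of bouquets. Each of them keeps all edges except possibly the last.

For the last inequality, let $P$ be doubly stochastic. Send each vertex $v$ of $G$ independently to $y$ with probability $P_{vy}$. The objective in (1) is the expected number of edges sent onto edges. This is at most $(\ell-1)RW$ plus the expected number of *intact* paths, meaning those with all $\ell$ edges preserved. We count intact paths in five cases.

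1. *An inner vertex is sent to a root or a center.* The column sums are one, so this contributes at most $R(C+1)$.
2. *The root $r$ is sent to a non-root $y$.* The first inner vertex must then go to a neighbor of $y$. In expectation at most $\deg y\le T$ neighbors of $r$ do so. This contributes at most $RT$.
3. *The center is sent to an inner vertex.* The same argument gives at most $2RC$.
4. *The center is sent to a root.* In expectation at most $R$ centers are, which gives at most $RT$.
5. *None of these occurs.* The image is a walk of length $\ell$ from a root to a center through inner vertices, so it is one of the paths of $H$.

In the last case, keep only the conditions on the root, the center and the first inner vertex. The mass of $P$ between the first inner vertices of the paths at centers $c$ and $c'$ is at most $\min(t_c,t_{c'})$. So the contribution is at most
$$\sum_{r,r'}P_{rr'}\sum_{c\text{ of }r,\ c'\text{ of }r'}P_{cc'}\min(t_c,t_{c'}).$$
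Write $\min(t_c,t_{c'})=\sum_{x\ge1}\mathbf 1[t_c\ge x]\,\mathbf 1[t_{c'}\ge x]$. The inner sum is then at most $\sum_x\min(\#\{c:t_c\ge x\},\#\{c':t_{c'}\ge x\})$, which is the intersection of the two bouquets. The matrix $(P_{rr'})$ is doubly substochastic, so Birkhoff's theorem bounds the total by $I^*$. ∎

For multisets $\mathcal A,\mathcal B$ of $R$ points in $\{0,1\}^L$, let $\mathrm{EMD}(\mathcal A,\mathcal B)$ be the least total Hamming distance of a bijection, divided by $RL$.

**Lemma 6.** *Let $L=KM$ for positive integers $K,M$. To each such $\mathcal A$ one can assign a graph $G_{\mathcal A}\in\mathcal C$ of a common order $n\le16\ell K^2M2^MR$, such that*
$$c\,(\mathrm{EMD}(\mathcal A,\mathcal B)-23/M)\le D(G_{\mathcal A},G_{\mathcal B})\le\mathrm{ed}(G_{\mathcal A},G_{\mathcal B})/n\le c\,\mathrm{EMD}(\mathcal A,\mathcal B).$$
*The constant $c\ge1/(8\ell K)$ does not depend on $\mathcal A$ or $\mathcal B$.*

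*Proof.* Index the coordinates by $(i,s)$, with $K\le i<2K$ and $1\le s\le M$. The bouquet of a point $x$ has, for each $(i,s)$, exactly $2^{M-s}$ pairs of centers with multiplicities
$$(4i+x_{is})2^s\quad\text{and}\quad(4i-x_{is})2^s.$$
The numbers $W$ and $C$ do not depend on $x$. We have $W\le16K^2M2^M$ and $C\le2K2^M$, and we may take $T=8K2^M$.

The intervals $[(4i-1)2^s,(4i+1)2^s]$ are pairwise disjoint. So sorting aligns the centers that belong to the same coordinate. A coordinate in which two points differ lowers the intersection by $2^{M-s}\cdot2^s=2^M$. Hence the bouquets of $x$ and $y$ have intersection $W-2^M\|x-y\|_1$.

Let $G_{\mathcal A}$ be the union of the bouquets of the points of $\mathcal A$. It has $\ell RW$ edges and $n=R(1+C+(\ell-1)W)\le\ell RW$ vertices. Also $RW-I^*=2^MRL\cdot\mathrm{EMD}$ and $2T+3C+1\le23K2^M$. Lemma 5 and (1) now give the claim with $c=2^{M+1}RL/n$. ∎

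We use the following theorem.

**Hidden hypermatching** (Verbin & Yu, 2011). *Fix $t\ge2$, and let $U$ be a multiple of $2t$. Alice holds $x\in\{0,1\}^U$. Bob holds a partition of $[U]$ into sets of size $t$, with a bit $w$ for each set. Either the parity of $x$ on every set equals its bit, or it differs on every set. Deciding which with probability $3/4$, using shared randomness and one message from Alice to Bob, requires $\Omega_t(U^{1-1/t})$ bits.*

*Proof of Theorem 1(b).* Let $t\ge2$ be a power of two and let $M$ be large. Put
$$U=2^{tM},\qquad R=2U,\qquad\eta=\frac1{64t},\qquad K=\frac{4t}{\eta^2},\qquad L=KM.$$
The *tokens* are the pairs $(i,b)\in[U]\times\{0,1\}$ and one extra symbol $*$. Assign them words in $\{0,1\}^{L/2}$ with all relative distances in $[\frac12-\eta,\frac12+\eta]$. Random words work by Hoeffding's inequality, because $(2U+1)^2e^{-\eta^2L}<1$. Write $[\tau,\tau']$ for the concatenation of the words of two tokens.

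Alice's multiset $\mathcal A$ consists of the $R$ points $[(i,b),(i,b\oplus x_i)]$. For each set $\{i_1,\dots,i_t\}$ with bit $w$, Bob puts the following $2t$ points into $\mathcal B$:
$$[(i_{j+1},b),(i_j,b)]\quad(1\le j<t,\ b\in\{0,1\}),\qquad[(i_1,0),*],\qquad[*,(i_t,w)].$$

Call a point of $\mathcal A$ and a point of $\mathcal B$ *adjacent* if they share the first token or the second. They never share both. Adjacent points have relative distance within $\eta$ of $1/4$, and all other pairs within $\eta$ of $1/2$. So if $\nu$ is the size of a maximum matching of adjacent points,
$$\Bigl|\mathrm{EMD}(\mathcal A,\mathcal B)-\tfrac12+\tfrac{\nu}{4R}\Bigr|\le\eta.$$

For each of Bob's sets, the points without $*$ form two alternating paths. Each path has $t$ points of Alice and $t-1$ points of Bob. The path that begins with first token $(i_1,0)$ ends with second token $(i_t,x_{i_1}\oplus\dots\oplus x_{i_t})$.

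If the parity differs from $w$, the two starred points extend different paths, and there is a matching of size $2t$. If the parity equals $w$, they extend the same path, and the maximum is $2t-1$. So $\nu=R$ in one case and $\nu=R(1-\frac1{2t})$ in the other.

The two ranges of EMD are therefore separated by at least $\frac1{8t}-2\eta=\frac3{32t}$. Once $23/M\le\frac1{32t}$, Lemma 6 shows that the two ranges of $D$, and those of $\mathrm{ed}/n$, are separated by at least
$$\Gamma=\frac1{128\,\ell Kt}.$$

Suppose a model has error at most $\Gamma/8$. Alice sends the code of $G_{\mathcal A}$. Bob evaluates the head and compares the result with the midpoint of the gap. By Markov's inequality, he is correct with probability at least $3/4$. Hence the code length is $\Omega(2^{(t-1)M})$, while the graphs have order $O(M2^{(t+1)M})$.

Choose $t$ with $2/(t+1)<\gamma$. For a given large $n$, take the largest $M$ for which the bound on the order in Lemma 6 is at most $n$. The code length is then at least $n^{1-\gamma}$. ∎

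*Proof of Theorem 2.* Use the same construction with $t=2^d$, and identify $[U]$ with $\mathbb F_2^{tM}$. Give Alice independent uniform bits $a_S$, one for each $d$-subset $S\subseteq[tM]$, and set
$$x(y)=\sum_Sa_S\prod_{i\in S}y_i\pmod 2.$$
Give Bob a uniform $d$-subset $S$, the partition into subcubes whose free coordinates are $S$, and all bits $w=0$. The parity of $x$ on each of these subcubes is $a_S$, because every other monomial omits a variable of $S$. So the promise holds, and the case is determined by $a_S$.

Take the equal mixture of the laws of $G_{\mathcal A}$ and $G_{\mathcal B}$. With probability $1/4$, two independent samples are a graph of Alice followed by an independent graph of Bob. Average error at most $\Gamma/32$ thus gives error at most $\Gamma/8$ on such pairs. Hence Alice's code, the seed and $S$ determine $a_S$ with probability at least $3/4$.

By Fano's inequality and the independence of the bits $a_S$, the code length is at least
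$$\bigl(1-H_2(1/4)\bigr)\binom{tM}{d}=\Omega(\log^dn),$$
where $H_2$ is the binary entropy function. ∎
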